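# Breaking the 1 − 1/e Barrier for Heterogeneous Spectrum Auctions with Flexible Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary users ask for airtime inside a time window. A request may be interrupted, but it must be served by a single channel, and a channel serves one request at a time. The number of channels is arbitrary, each has its own availability calendar, and durations and values may depend on the channel. The underlying problem is weighted preemptive throughput maximization on unrelated machines without migration. The best known approximation guarantee is arbitrarily close to $1-1/e$, which is the limit for general separable assignment problems.

We prove that $1-1/e$ is not the limit here. There is an absolute constant $c>0$ such that any solution of the configuration LP can be rounded in randomized polynomial time while keeping a $1-1/e+c$ fraction of its value in expectation. We derive an auction whose expected social efficiency is at least $1-1/e+c/2$ times the optimum. It is truthful in expectation for values, durations and windows together, provided that users cannot widen their windows or understate their durations. Its expected running time is polynomial in the input size and the number of time slots. The constant $c$ is extremely small, so the result is qualitative.

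## I. Introduction

Idle spectrum is irregular. Each licensed channel is free at different times, and different bands suit a given user to different degrees. Demand is often flexible, since a user may need two hours of airtime at any point in an afternoon. Huang et al. [1] proposed an auction model that combines heterogeneous supply with flexible demand. They gave an optimal VCG auction, which requires solving an NP-hard problem, and a greedy auction with approximation factor $6+4\sqrt2$. The central question in this model is how much social efficiency an efficient truthful auction can guarantee.

Later work leads to the answer $1-1/e$. One solves a linear program that gives each channel a distribution over sets of requests, and each channel samples independently [4]. Karakostas and Kolliopoulos [2] obtained $1-1/e-\eta$, for every $\eta>0$, for the scheduling problem in this way. Their recent account of the area [3] lists no better bound. For arbitrary per-channel constraints, $1-1/e$ cannot be improved under a standard complexity assumption [4]. Feige and Vondrák [5] passed it for the generalized assignment problem, which is the case where all requests have the same window. With arbitrary windows, a channel imposes a capacity constraint on every interval, and these constraints interact at unboundedly many scales.

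This paper passes the barrier for arbitrary windows. The main contributions are as follows.

- **Allocation.** We round the configuration LP with ratio $1-1/e+c$, for an absolute constant $c>0$ (Theorem 5). This gives a randomized polynomial-time $(1-1/e+c/2)$-approximation, with times encoded in binary (Corollary 6). To our knowledge, it is the first guarantee above $1-1/e$ for the problem, even without incentives.
- **Auction.** We obtain the ratio $1-1/e+c/2$ with an auction that is truthful in expectation (Theorem 8). Here a misreported request must be at least as demanding as the true one, and the expected running time is polynomial in the input size and the number of slots.
- **Structure.** We show that $M$ schedules can be repacked into slightly more than $M$, with little loss of weight, so that requests with overlapping windows rarely stay together. The exceptional pairs form a graph of bounded out-degree (Lemma 2).

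The improvement comes from a second round. After independent sampling, a $1/e$ fraction of the demand is unserved. A channel that chooses late can merge the unserved parts of two schedules. The conflict graph of two schedules has at most twice as many edges as vertices, and merging is profitable because $2<e$. This reasoning fails if conflicting requests tend to be served together by the other channels. The repacking lemma removes that correlation.

Section II gives the model, and Section III the fractional VCG auction. Section IV presents the allocation rule and the payments. Section V proves the repacking lemma. Section VI reviews related work, and Section VII concludes.

## II. Preliminaries

### A. Heterogeneous Spectrum Auction Model

There are $m$ channels and $T$ time slots. Channel $i$ is available on a set $A_i$ of slots, given as a union of intervals. As in [1], all requests on a channel interfere, so each available slot serves at most one request. There is no reserve price.

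### B. Spectrum Bidding Model

Each of $n$ users has one request, called a *job*. Job $j$ has a window $W_j$, which is an interval of slots. For each channel $i$ it has a duration $t_{ij}\in\{1,2,\dots\}\cup\{\infty\}$ and a value $v_{ij}\ge0$. In [1], durations and values are the same on all channels.

A set $S$ is *feasible on channel $i$* if its jobs can be given disjoint sets of slots, with job $j$ receiving $t_{ij}$ slots of $W_j\cap A_i$. An *allocation* gives the channels disjoint feasible sets $S_i$. Its social efficiency is $\sum_i\sum_{j\in S_i}v_{ij}$, and OPT is the maximum.

When we consider one channel, we delete its unavailable slots and write $t_j$ for $t_{ij}$. A feasible set can be scheduled by earliest deadline first (EDF), with ties broken by index. The *span* $I_j$ of a job is the interval from its first slot to its last. No job of lower priority runs in $I_j$. Hence:

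- any two spans are nested or disjoint;
- no two jobs run in the alternating pattern $j,k,j,k$.

### C. Economic Requirements and Design Target

Windows, durations and values are private, and utility is value minus payment. A report is *admissible* if its window is contained in the true window and its durations are at least the true durations. Reported values are unrestricted. The restriction on durations is also made in [1].

An auction is *truthful in expectation* if the true report maximizes each user's expected utility among admissible reports, whatever the others report. It is *individually rational* if a truthful user's utility is never negative.

## III. VCG-based Fractional Auction Design

The configuration LP has a variable $x_{i,S}\ge0$ for each set $S$ feasible on channel $i$. With $x_{ij}=\sum_{S\ni j}x_{i,S}$, it is

$$
\max\sum_{i,j}v_{ij}x_{ij}\quad\text{s.t.}\quad \sum_Sx_{i,S}=1\ \ \forall i,\qquad \sum_ix_{ij}\le1\ \ \forall j. \tag{1}
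$$

Its optimum is at least OPT. The VCG argument needs an exact solution, which we obtain from a dynamic program in the spirit of Lawler [7].

**Lemma 1.** LP (1) can be solved exactly in time polynomial in the input size and $T$.

*Proof.* Separation for the dual asks for a maximum-weight feasible set on one channel. Number the jobs by deadline. For an interval $I$, let $f_k(I)$ be the largest weight of a subset of jobs $1,\dots,k$ that arrive in $I$ and can be scheduled within $I$.

If job $k$ belongs to such a subset, EDF runs it only when no other job is pending. Its slots cut $I$ into gaps, and every other job runs entirely in the gap where it arrives. So $f_k(I)$ is either $f_{k-1}(I)$ or, when $k$ arrives in $I$, the maximum of

$$w_k+\sum_{\text{gaps }J}f_{k-1}(J)$$

over all choices of $t_k$ slots in $W_k\cap I$. This maximum is a longest-path problem with a prescribed number of steps. The ellipsoid method completes the proof. ∎

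## IV. Randomized Auction Mechanism Design

We use the following absolute constants:

$$
\begin{gathered}
\varepsilon=10^{-17},\quad s=400,\quad M=s/\varepsilon,\quad L=80/\varepsilon^4,\quad H=4(M+2s)L,\\
\Lambda=2H/\varepsilon,\quad R=144M^2\Lambda^2/\varepsilon,\quad K=R^{1+1/\varepsilon},\quad G=\Lambda/\varepsilon,\\
D=K(G+1),\quad \delta=\varepsilon/D,\quad \tau=10^{-6}/4,\quad c=\varepsilon\delta/11.
\end{gathered}
$$

### A. Spectrum Allocation Mechanism

The allocation rule rests on the following lemma, proved in Section V.

**Lemma 2 (Repacking).** Let $S_1,\dots,S_M$ be disjoint feasible sets on one channel, with positive job weights. A randomized polynomial-time procedure outputs $M+3s$ disjoint feasible subsets of $\bigcup_bS_b$, and a directed graph on $\bigcup_bS_b$ of out-degree at most $D$, such that:

(a) the expected weight of the omitted jobs is at most a $4\varepsilon$ fraction of the total;

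(b) if $j,k\in S_b$ are distinct jobs whose windows intersect or are adjacent, then with probability at most $1/s$ they lie in the same output set and have no arc between them.

Suppose each channel has a distribution over feasible sets. Write $x_{ij}$ for the probability that the set of channel $i$ contains $j$, and let

$$\kappa(j,k)=\sum_i\Pr[\text{the set of channel } i \text{ contains } j \text{ and } k].$$

Call two distinct jobs *close* if their windows intersect and $\kappa(j,k)>0.01$.

**Lemma 3.** Suppose $x_{ij}\le\delta$ and $\sum_ix_{ij}\le1$ for all $i,j$, and let the weights $w_j$ be positive. There are new distributions, samplable in polynomial time, with marginals $x'_{ij}\le x_{ij}$ and

$$\sum_{i,j}w_jx'_{ij}\ge(1-8\varepsilon)\sum_{i,j}w_jx_{ij},$$

whose close pairs can be oriented with out-degree at most $400D$.

*Proof.* On channel $i$, draw $M$ independent sets and delete the jobs that occur more than once. Apply Lemma 2 and return a uniformly random output set. Then $x'_{ij}\le Mx_{ij}/(M+3s)$. Since $M\delta\le\varepsilon$, the fraction of weight retained is at least $(1-\varepsilon)(1-4\varepsilon)/(1+3\varepsilon)\ge1-8\varepsilon$.

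Let $q_i(j,k)$ be $1/M$ times the probability that the arc $j\to k$ is produced. Then $\sum_kq_i(j,k)\le Dx_{ij}$.

Suppose $W_j$ and $W_k$ intersect. After unavailable slots are deleted, they intersect or are adjacent. If both jobs are returned, then they came from different samples, or from one sample with no arc, or they have an arc. The probability that both are returned is therefore at most

$$Mx_{ij}x_{ik}+x_{ij}/s+q_i(j,k)+q_i(k,j).$$

With $q=\sum_iq_i$, this gives $\kappa(j,k)\le\varepsilon+1/400+q(j,k)+q(k,j)$. A close pair thus has $q>1/400$ in at least one direction, and we orient it that way. Finally, $\sum_kq(j,k)\le D$. ∎

Given a feasible solution $x$ of (1) with value $V>0$, define

$$
y_j(\theta)=\sum_{i:\,v_{ij}>\theta}x_{ij},\qquad
\Delta=\sum_j\int_0^\infty y_j(\theta)\bigl(1-y_j(\theta)\bigr)\,d\theta+\sum_{i,j}v_{ij}x_{ij}^2 .
$$

**Algorithm 1: Spectrum Allocation**

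1. If $\Delta\ge\varepsilon\delta V$, let each channel sample a set independently from $x$. Give every sampled job to its most valuable sampling channel, and stop.
2. Let $w_j$ be the least $\theta\ge0$ with $y_j(\theta)<1-\varepsilon$. Delete $j$ from the sets of channel $i$ unless $v_{ij}\ge w_j>0$ and $x_{ij}\le\delta$.
3. Replace the distributions by those of Lemma 3.
4. Each channel $i$ draws two independent sets $B_i,B_i'$. Independently, it is *late* with probability $\tau$ and *early* otherwise.
5. Each early channel takes $B_i$. Let $U$ be the set of jobs taken by no early channel.
6. Each late channel schedules $B_i$ and $B_i'$ separately by EDF. Jobs $u\in B_i$ and $k\in B'_i$, with $u\ne k$, *conflict* if they share a slot. Among the jobs of $U$, the channel takes a conflict-free subset $C_i$ of $B_i\cup(B_i'\setminus B_i)$ with maximum $w$-weight.
7. A job taken several times stays on one of its channels.

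Step 6 is an independent set problem in a bipartite graph, so it takes polynomial time. The set $C_i$ is feasible because each job can keep its slots.

In the next lemma, $x_{ij}$ denotes the marginals after Step 3. Put

$$y_j=\sum_ix_{ij},\qquad J^*=\{j:y_j\ge0.99\},\qquad \Omega_i=\sum_{j\in J^*}w_jx_{ij}.$$

**Lemma 4.** Conditioned on channel $i$ being late,

$$\mathbb E\bigl[w(C_i)-w(B_i\cap U\cap J^*)\bigr]\ge10^{-6}\,\Omega_i.$$

*Proof.* Let $B=B_i\cap J^*$ and $B'=B_i'\cap J^*$, with the schedules of Step 6. Consider the conflict graph between them. Order jobs by weight, breaking ties by index.

*Sparsity.* Suppose $N$ jobs of $B$ and $N'$ jobs of $B'$ have weight above $\theta$. List the slots in which both schedules run such jobs. A sequence over $N$ symbols with no pattern $j,k,j,k$ has at most $2N$ runs. So these jobs span at most $2N+2N'$ edges. Integrating over $\theta$ gives

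$$\sum_{\text{edges }uk}\min(w_u,w_k)\le2w(B)+2w(B').$$

For $k\in B'$, let $\ell_k$ be the total weight of its lighter neighbors, and let $d_k$ be the number of its heavier neighbors. Since $B$ and $B'$ are independent and identically distributed,

$$\mathbb E\sum_{k\in B'}\ell_k=\mathbb E\sum_{k\in B'}w_kd_k\le2\Omega_i. \tag{2}$$

Let $g_k$ be the sum of $\min(w_u,w_k)$ over the neighbors $u$ that are close to $k$. Charge each close pair to its tail in the orientation of Lemma 3. This gives $\mathbb E\sum_kg_k\le800D\delta\,\Omega_i$. Define

$$\beta_k=w_k-0.4\,\ell_k-w_kd_k/20-g_k-w_k\mathbf 1[k\in B].$$

By (2), $\mathbb E\sum_{k\in B'}\beta_k\ge0.09\,\Omega_i$. If $\beta_k>0$, then $k\notin B$, $d_k\le19$, and no heavier neighbor is close to $k$.

*Exchange.* Fix $B,B'$ and their schedules. Let $\mathcal E_k$ be the event that $k\in U$ and no heavier neighbor of $k$ is in $U$. Start from $B\cap U$. For every $k$ with $\beta_k>0$ for which $\mathcal E_k$ holds, insert $k$ and remove its lighter neighbors. The result is conflict-free. Each such $k$ contributes a gain of at least

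$$\mathbf 1[\mathcal E_k]\Bigl(w_k-\sum_{u\text{ lighter neighbor}}w_u\mathbf 1[u\in U]\Bigr). \tag{3}$$

To estimate (3), let every other channel contribute a Poisson$(1-\tau)$ number of independent sets, instead of one set with probability $1-\tau$. Each term of (3) involves at most 21 jobs. A channel contributes a set meeting those jobs with some probability $p\le21\delta$, and these probabilities sum to at most 21. Bernoulli$(p)$ and Poisson$(p)$ differ by at most $p^2$ in total variation. So the probability in each term changes by at most $441\delta$.

In the Poisson model, $\Pr[k\in U]\ge1/e$. Condition on $k\in U$. The multiplicities of the sets not containing $k$ remain independent. Conflicting jobs have intersecting windows, so a neighbor $u$ that is not close to $k$ lies in $U$ with probability at most

$$\exp\bigl(-(1-\tau)(0.99-\delta-0.01)\bigr)<0.4.$$

Harris's inequality [14] says that increasing events in a product space are nonnegatively correlated. Hence all heavier neighbors are outside $U$ with probability at least $0.6^{19}$. Conditioning on this event does not increase the probability that a lighter neighbor is in $U$.

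Since $0.6^{19}/e>2\cdot10^{-5}$, the true expectation of (3) is at least

$$2\cdot10^{-5}\beta_k-441\delta(w_k+\ell_k).$$

Sum over the $k$ with $\beta_k>0$ and average over $B,B'$. The gain is at least $(1.8\cdot10^{-6}-1323\delta)\Omega_i\ge10^{-6}\Omega_i$. ∎

**Theorem 5.** Given any feasible solution of (1) with value $V$, listed by its support, Algorithm 1 runs in polynomial time and returns an allocation with expected social efficiency at least $(1-1/e+c)V$.

*Proof.* Note that $V=\sum_j\int y_j(\theta)\,d\theta$.

*Case 1: $\Delta\ge\varepsilon\delta V$.* Fix $j$ and $\theta$. Let $y=y_j(\theta)$ and $\sigma=\sum_{i:v_{ij}>\theta}x_{ij}^2$. Job $j$ obtains a value above $\theta$ with probability at least

$$1-e^{-y-\sigma/2}\ \ge\ \Bigl(1-\frac1e\Bigr)y+\frac{y(1-y)}{2e}+\frac{\sigma}{4e}.$$

Here we used that $1-e^{-y}$ has second derivative at most $-1/e$ on $[0,1]$, and that $1-e^{-\sigma/2}\ge\sigma/4$. Integrating and summing gives at least $(1-1/e)V+\Delta/11$.

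*Case 2: $\Delta<\varepsilon\delta V$.* Let $\Omega=\sum_jw_j$. For $\theta\ge w_j$ we have $1-y_j(\theta)>\varepsilon$. Hence $V\le\Omega+\Delta/\varepsilon$, and so $\Omega\ge(1-\varepsilon)V$.

If $w_j>0$, the channels with $v_{ij}\ge w_j$ give $j$ mass at least $1-\varepsilon$. The entries with $x_{ij}>\delta$ have total value at most $\Delta/\delta<\varepsilon V$. So Step 2 retains $w$-weight at least $(1-3\varepsilon)\Omega$, and after Step 3 we have $\sum_jw_jy_j\ge(1-11\varepsilon)\Omega$. The jobs outside $J^*$ therefore weigh at most $1100\varepsilon\Omega$, and

$$\Omega^*:=\sum_i\Omega_i\ge(1-1111\varepsilon)\Omega.$$

The weight served is at least

$$
w\Bigl(J^*\cap\bigcup_iB_i\Bigr)+\sum_{i\text{ late}}\bigl(w(C_i)-w(B_i\cap U\cap J^*)\bigr)-\sum_{i<i'\text{ late}}w(C_i\cap C_{i'}).
$$

The first term has expectation at least $(1-1/e)\Omega^*$. By Lemma 4, the second has expectation at least $10^{-6}\tau\Omega^*$. Since $C_i\subseteq B_i\cup B_i'$, the subtracted term has expectation at most $\sum_jw_j(2\tau y_j)^2/2\le2\tau^2\Omega$.

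Now $10^{-6}\tau-2\tau^2=1.25\cdot10^{-13}$, so the total is at least $(1-1/e+10^{-13})V$. Every served job has value at least $w_j$, and $c<10^{-13}$. ∎

**Corollary 6.** There is a randomized $(1-1/e+c/2)$-approximation for the allocation problem whose running time is polynomial in the binary input size.

*Proof.* The single-channel problem has an FPTAS [7], [8]. Given such a scheme, (1) can be solved in polynomial time within any fixed factor below 1 [4]. Apply Theorem 5. ∎

### B. Payment Calculation

We follow Lavi and Swamy [6], who use the decomposition method of Carr and Vempala [15]. Fix a rational $\alpha$ between $1-1/e+c/2$ and $1-1/e+2c/3$.

**Lemma 7.** Given a feasible solution $x$ of (1), one can find in expected polynomial time a distribution over allocations that serves $j$ on $i$ with probability exactly $\alpha x_{ij}$.

*Proof.* Consider only pairs with $x_{ij}>0$, and weights $z_{ij}\ge0$ with $z\cdot x>0$. We first find an allocation of weight greater than $\alpha\,z\cdot x$. If some $z_{ij}\ge z\cdot x$, serve that pair alone. Otherwise every allocation weighs at most $n\,z\cdot x$. By Theorem 5, a run of Algorithm 1 with values $z$ then succeeds with probability at least $c/(3n)$, and we repeat until one does.

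This is a separation oracle for the system

$$z\ge0,\qquad \alpha\,z\cdot x\ge1,\qquad z(\mathcal A)\le1\ \text{ for every allocation }\mathcal A,$$

and it shows that the system is empty. The ellipsoid method finds polynomially many allocations that certify this. By LP duality, a combination of them with total coefficient at most 1 dominates $\alpha x$. Add the empty allocation, and remove each surplus by dropping the job with the appropriate probability. ∎

The auction solves (1) exactly on the reports and samples from Lemma 7. Let $V$ be the optimum of (1), let $V_{-j}$ be the optimum without job $j$, and let $V_j=\sum_iv_{ij}x_{ij}$. If $j$ is served on channel $i$, it pays

$$p_j=v_{ij}\cdot\frac{V_{-j}-(V-V_j)}{V_j}.$$

The payment is zero if $V_j=0$ or if $j$ loses.

### C. Theoretical Analysis of the Auction

**Theorem 8.** The auction is individually rational and truthful in expectation among admissible reports. Its expected social efficiency is at least $(1-1/e+c/2)\,\mathrm{OPT}$. Its expected running time is polynomial in the input size and $T$.

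*Proof.* Since $V-V_j\le V_{-j}\le V$, a winner pays between zero and its reported value. The expected payment is $\alpha(V_{-j}-V+V_j)$.

Fix the other reports. Let $j$ make an admissible report, and let $x$ be the resulting LP optimum. Whenever $j$ is served, its true request is met. With $v_{ij}$ denoting its true values, its expected utility is

$$\alpha\Bigl(\sum_iv_{ij}x_{ij}+\sum_{k\ne j}\sum_iv_{ik}x_{ik}-V_{-j}\Bigr).$$

A set that is feasible under an admissible report is also feasible under the true report. So $x$ is feasible for the LP obtained from the true report. The true report maximizes the displayed expression over that LP, which proves truthfulness.

Under truthful reports the expected efficiency is $\alpha V\ge\alpha\,\mathrm{OPT}$. Lemmas 1 and 7 give the running time. ∎

## V. Proof of the Repacking Lemma

Schedule each $S_b$ by EDF. Spans always refer to these original schedules. Call $j$ *tight* if $|W_j|\le Ht_j$, and *loose* otherwise. We produce the output sets on $M+3s$ *copies* of the channel. Subsections A–E place the tight jobs, and only tight jobs are considered there. Subsection F places the loose jobs.

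### A. Cells, Bands and Pieces

Choose a power of two $2^h\ge T+1$. Shift the slots by a uniformly random integer in $[0,2^h)$, and consider the dyadic tree on $[0,2^{h+1})$. Its nodes are called *cells*, and its leaves are slots.

Let $Q_j$ be the smallest cell containing $W_j$ and the slot following it. Jobs whose windows intersect or are adjacent have nested cells. Remove $j$ if $|Q_j|>\Lambda t_j$. This happens with probability at most $|W_j|/(\Lambda t_j/2)\le\varepsilon$.

Next choose a uniformly random residue modulo $1/\varepsilon$. Remove the jobs for which $\lfloor\log_Rw_j\rfloor$ has that residue. The gaps divide the remaining jobs into nonempty *bands* $1,2,\dots$, numbered from the heaviest. Weights in one band differ by a factor of at most $R^{1/\varepsilon}$. Weights in different bands differ by a factor of at least $R$. Let band $r$ contain $N_r$ jobs in total over all the $S_b$, with maximum weight $\theta_r$. Removed jobs play no further part.

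Consider a set of *marked* cells that is closed under lowest common ancestors. A *piece* is a component of the tree after the marked cells are deleted. It has a top cell $Q$. By closure, at most one marked cell $Q'$ has its parent in the piece, and we call $Q'$ the *hole*.

The *region* of the piece is $Q\setminus Q'$. It consists of two intervals, possibly empty, called the left and right *sides*. A piece without a hole has the single side $Q$. The *spine* consists of the cells of the piece that contain the hole. Different pieces have disjoint regions.

Starting with $Z_0=\emptyset$ and $N_0=0$, we construct closed sets $Z_0\subseteq Y_1\subseteq Z_1\subseteq Y_2\subseteq\cdots$. The set $Y_r$ is the closure of:

- the set $Z_{r-1}$;
- the cell $Q_j$ and the first and last slots of $I_j$, for each job $j$ of band $r-1$;
- at most $N_r/K$ cells whose deletion leaves the cells of at most $K$ band-$r$ jobs in each component.

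The last set is obtained by repeatedly cutting off a lowest subtree with more than $K$ such jobs.

Now take each piece of $Y_r$ with a hole, each of its sides $X$, and each $b$. Consider the band-$r$ jobs of $S_b$ whose cells lie on the spine and whose spans meet $X$. The $\Lambda$ of them with the largest cells, or all of them if there are fewer, are called *guards*. Obtain $Z_r$ by marking the cells of all guards. These cells lie on spines, so $Z_r$ is closed. Its pieces are the pieces of *level $r$*.

Adding one cell to a closed set adds at most two cells to the closure. Therefore

$$|Z_r|\le3M\Lambda\bigl(|Z_{r-1}|+6N_{r-1}+2N_r/K\bigr).$$

Let $\mathcal W$ be the total weight of the tight jobs, and let $\Phi=\sum_r\theta_r|Z_r|$. The properties of bands give $\Phi\le3M\Lambda(\Phi+8\mathcal W)/R$. Hence

$$\Phi\le48M\Lambda\mathcal W/R. \tag{4}$$

### B. Dropping Jobs and Rescheduling

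A band-$r$ job $j$ is *inner* if $Q_j$ contains no cell of $Z_r$. For an inner job $j$ and a job $h$ of a heavier band, the marking gives:

$$
\begin{aligned}
&\text{if } Q_h \text{ meets } Q_j, \text{ then } Q_h\supseteq Q_j;\\
&\text{if } I_h \text{ meets } Q_j, \text{ then } I_h\supseteq Q_j.
\end{aligned} \tag{5}
$$

The *generation* of an inner job $j\in S_b$ is the number of heavier bands in which $S_b$ has an inner job whose cell contains $Q_j$. By (5), the inner jobs counted here have generations $0,1,2,\dots$ in band order, and those in one band have the same generation.

We *drop* the following jobs from every $S_b$.

1. For each $r$ and $Q'\in Z_r$, drop the band-$r$ jobs with $I_j\subseteq Q'\subseteq Q_j$. This includes all band-$r$ jobs whose cells are in $Z_r$, and so all guards.
2. For each $r$, each $Q'\in Z_r$ and each end of $Q'$, drop the $\Lambda$ band-$r$ jobs with shortest spans among those whose spans cross that end. Drop all of them if there are fewer.
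3. Choose a uniformly random residue modulo $1/\varepsilon$. Drop the inner jobs whose generation $g$ gives $\lfloor g/\Lambda\rfloor$ that residue.

A job covered by Rule 1 uses at least $|Q'|/\Lambda$ slots of $Q'$. So that rule drops at most $\Lambda$ jobs for each $Q'$ and $b$. By (4), Rules 1 and 2 cost at most $3M\Lambda\Phi\le\varepsilon\mathcal W$. Together with Rule 3 and the two removals, the expected loss is at most $4\varepsilon\mathcal W$. The other jobs are called *survivors*.

For a survivor $k\in S_b$, let $F_k$ be the set of slots that lie in $Q_u$ for at least $\Lambda$ dropped jobs $u\in S_b$ with $I_u\subseteq I_k$. Let $E_b$ be the set of slots originally used by the tight jobs of $S_b$.

**Lemma 9.** The survivors of $S_b$ can be rescheduled so that each $k$ runs in $(I_k\cap E_b)\setminus F_k$.

*Proof.* Let $P$ be a set of survivors, and let $P'$ be the set of dropped jobs whose spans lie inside the span of some member of $P$. Write $t(\cdot)$ for total duration. The original schedule shows that

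$$\Bigl|E_b\cap\bigcup_{k\in P}I_k\Bigr|\ge t(P)+t(P').$$

Also $|\bigcup_{k\in P}F_k|\le\Lambda^{-1}\sum_{u\in P'}|Q_u|\le t(P')$. So the permitted sets of the jobs in $P$ cover at least $t(P)$ slots. Hall's theorem applies. ∎

From now on, "runs" refers to this new schedule.

**Lemma 10.** A survivor $j$ of band $r$ runs only in the region of the level-$r$ piece containing $Q_j$.

*Proof.* By Rule 1, $Q_j$ is not in $Z_r$, so it lies in a piece. Suppose $I_j$ meets the hole $Q'$ of that piece. Then $Q_j\supseteq Q'$, and Rule 1 shows that $I_j\not\subseteq Q'$. So $I_j$ crosses an end of $Q'$. Rule 2 dropped $\Lambda$ jobs with shorter spans crossing that end. Their spans lie in $I_j$ and their cells contain $Q'$. Thus $Q'\subseteq F_j$. ∎

### C. Open Zones

Say that $S_b$ is *joined* at a level-$r$ piece if one of its survivors of band $r$ or lighter runs in both sides. The *zones* of $S_b$ at level $r$ are the regions of the pieces where it is joined, and the nonempty sides of the other pieces.

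By Lemma 10, a survivor of band $r$ runs in exactly one zone at each level up to $r$. Moreover, each zone at level $r$ lies in a zone at level $r-1$. Indeed, each side lies in a side of the preceding level. If the two sides of a joined piece lie in different sides of the preceding piece, then that piece is joined too.

A level-$r$ zone of $S_b$ is *open* if no survivor of $S_b$ from a band heavier than $r$ runs in it.

**Lemma 11.** Let $h\in S_b$ belong to a band heavier than $r$.

(a) Suppose $I_h$ meets a side $X$ of a piece of $Y_r$ or $Z_r$. Then $I_h\supseteq X$. Also $I_h\supseteq I_u$ for every $u\in S_b$ whose cell is in the piece and whose span meets $X$.

(b) If $I_h$ meets a level-$r$ zone of $S_b$, it contains that zone.

*Proof.* The first and last slots of $I_h$ are marked, so they are not in $X$. Hence $I_h$ extends past both ends of $X$, and so it leaves the top cell $Q$. The span $I_u$ lies in $Q$ and meets $I_h$. Since spans are nested or disjoint, $I_u\subseteq I_h$. This proves (a).

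For (b), only a joined zone needs an argument. Apply (a) to a job $u$ that runs in both sides. Then $I_h$ meets both sides, so it contains both. ∎

**Lemma 12.** If a survivor $j\in S_b$ of band $r$ is not inner, its level-$r$ zone $\Gamma$ is open.

*Proof.* The cell $Q_j$ contains a cell of $Z_r$, and hence a cell of $Y_r$. It therefore lies on the spine of a piece of $Y_r$. Let $X$ be a side of that piece in which $j$ runs.

Since $j$ is not a guard, $S_b$ has $\Lambda$ guards for $X$ whose cells contain $Q_j$. These cells belong to $Z_r$, so they contain the whole level-$r$ piece of $j$, and hence $\Gamma$.

Suppose a survivor $h\in S_b$ of a heavier band runs in $\Gamma$. By Lemma 11(b), $I_h$ contains $\Gamma$ and so meets $X$. By Lemma 11(a), it contains the spans of the guards. Then $\Gamma\subseteq F_h$, a contradiction. ∎

### D. Blocks

The *anchor* of a survivor of band $r$ is its open zone of highest level among levels $1,\dots,r$, recorded together with that level. It exists because all level-1 zones are open. A *block* is the set of survivors of one $S_b$ that have the same anchor.

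**Lemma 13.** In any block, at most $D$ jobs have cells containing a given slot.

*Proof.* By Lemma 12, the jobs of the block that are not inner all belong to one band and one piece of that band's level. There are at most $K$ of them.

Inner jobs of one band with nested cells also lie in one piece. So each band supplies at most $K$ inner jobs whose cells contain the slot. Among these inner jobs, different bands have different generations. It remains to show that their generations differ by less than $G$.

Suppose $j,k\in S_b$ are inner survivors with $Q_k\supseteq Q_j$, and the generation of $j$ exceeds that of $k$ by at least $G$. Rule 3 drops $\Lambda$ consecutive generations strictly between them. Choose inner jobs $u_1,\dots,u_\Lambda\in S_b$ of those generations whose cells contain $Q_j$. Their bands $r_1<\dots<r_\Lambda$ lie strictly between the bands of $k$ and $j$.

Let $\Gamma$ be the zone of $j$ at level $r_\Lambda+1$. Each $Q_{u_a}$ is marked at that level and contains $Q_j$, so it contains $\Gamma$.

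We claim that $j$ has an open zone at a level between $r_1$ and $r_\Lambda+1$. If $\Gamma$ is open, the claim holds. Otherwise a survivor $h\in S_b$ of band at most $r_\Lambda$ runs in $\Gamma$.

*Case 1: the band of $h$ is heavier than $r_1$.* By (5), $I_h$ contains every $Q_{u_a}$, and hence every $I_{u_a}$. So $\Gamma\subseteq F_h$, which is impossible.

*Case 2: the band of $h$ lies between $r_1$ and $r_\Lambda$.* By Lemma 11(b), $I_h$ contains $\Gamma$ and so meets $Q_j$. By (5), $Q_h\supseteq Q_j$. If $h$ were inner, it would belong to one of the dropped generations. So $h$ is not inner, and its zone at its own level is open by Lemma 12. That zone meets $\Gamma$ and therefore contains it. It is thus also a zone of $j$.

This proves the claim. The anchor of $j$ has level at least $r_1$, and the anchor of $k$ has a smaller level. They are in different blocks. The total count is at most $K+KG=D$. ∎

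Put an arc $j\to k$ whenever $j\ne k$ are in one block and $Q_k\supseteq Q_j$. By Lemma 13, the out-degree is at most $D$.

### E. Shuffling the Tight Jobs

To the $M$ schedules, add $s$ empty schedules declared joined at every piece and $s$ empty schedules declared joined at none. Their zones are defined as before, are nested, and are all open.

For each slot we maintain a bijection from these $M+2s$ schedules to the first $M+2s$ copies. Initially it is the same in all slots. Process the levels in increasing order. At each piece perform the following operations, with independent randomness.

- On the region, uniformly permute the copies held by the schedules that are joined and open there.
- On each nonempty side, uniformly permute the copies held by the schedules that are not joined and are open on that side.

After level $r$, each schedule holds a single copy throughout each of its level-$r$ zones. This follows by induction. Zones are nested, and an operation on a zone involves only schedules that have that zone.

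Consider a survivor of band $r$. After level $r$, all its slots are on one copy. No later operation moves it, because a zone of higher level in which it runs is not open. The result is therefore feasible on every copy. The last operation that acts on a job is the one at its anchor.

Let $j,k\in S_b$ be in different blocks. The later of their two anchor operations acts on exactly one of them. It assigns that job uniformly among at least $s$ copies, and the copy of the other job is already final. So they share a copy with probability at most $1/s$. Jobs in one block whose windows intersect or are adjacent have an arc. This proves Lemma 2(b) for pairs of tight jobs.

### F. Placing the Loose Jobs

**Lemma 14.** On one channel, suppose each job has $|W_j|\ge Lt_j$ and is present independently with probability $z_j$. Suppose that

$$\sum_{j:W_j\subseteq I}z_jt_j\le(1-\varepsilon)|I|$$

for every interval $I$. Then one can select a feasible set of present jobs so that each job, conditioned on being present, is selected with probability at least $1-\varepsilon$.

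*Proof.* Let $\lambda_j$ be the power of two in $[4t_j/\varepsilon^3,\,8t_j/\varepsilon^3)$. Let $W_j'$ be the union of the dyadic intervals of length $\lambda_j$ inside $W_j$. Since $\lambda_j\le\varepsilon|W_j|/10$, we have $\lambda_j\le\varepsilon|W_j'|/8$.

If $W_j'\subseteq I$, then $W_j$ lies in $I$ extended by $\varepsilon|I|/8$ at each end. The expected total duration of such jobs is thus at most $(1-3\varepsilon/4)|I|$. By Hall's condition, there is a fractional schedule of total rate at most $1-3\varepsilon/4$ that gives each $j$ work $z_jt_j$ in $W_j'$.

Each present job independently chooses one of its dyadic intervals, with probability proportional to its work there. Discard $j$ if the jobs choosing subintervals of its interval, including $j$ itself, have total duration above $\lambda_j$.

The other jobs contribute a sum with mean at most $(1-3\varepsilon/4)\lambda_j$ and variance at most $\varepsilon^3\lambda_j^2/4$. Also $t_j\le\varepsilon\lambda_j/4$. By Chebyshev's inequality, $j$ is discarded with probability at most $\varepsilon$. The chosen intervals are nested or disjoint, so the retained jobs satisfy Hall's condition. ∎

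Fix the placement of the tight jobs. Call a copy *free* in a slot if it runs no tight job there. Suppose $\nu(z)$ of the original schedules run a loose job in slot $z$. Survivors of $S_b$ run only in $E_b$. So the number $\mu(z)$ of free copies among the first $M+2s$ is at least $\nu(z)+2s$, and

$$\nu(z)/\mu(z)\le M/(M+2s)\le1-\varepsilon. \tag{6}$$

Independently, each loose job $j$ chooses a uniformly random slot of its original schedule. It then chooses uniformly among the $\mu(z)$ copies free in that slot. If the chosen copy has at least $Lt_j$ free slots in $W_j$, the job is sent there. Otherwise it is *redirected* to a uniformly random one of the last $s$ copies, which are empty.

A loose job reaches any given copy with probability at most $1/s$, independently of the other jobs. This proves Lemma 2(b) for all remaining pairs.

On each of the first $M+2s$ copies, delete the occupied slots. By (6), the expected work sent through each remaining slot is at most $1-\varepsilon$. So Lemma 14 applies.

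For the last $s$ copies, fix an interval $I$ and one of the first $M+2s$ copies. Consider the jobs with windows in $I$ that would be redirected from it. In each of these windows, the fraction of free slots is less than $L/H$. Their union has a subcover by such windows in which each slot is covered at most twice. So the union contains at most $2L|I|/H$ free slots.

By (6), this also bounds the expected work redirected from that copy. Summing over the copies gives at most $2(M+2s)L|I|/H=|I|/2$. Lemma 14 therefore applies to the last $s$ copies as well.

Each loose job is lost with probability at most $\varepsilon$. Together with Subsection B, this proves Lemma 2(a).

Finally, each job contributes only a constant number of marked cells, so there are $O(n)$ in all. All relevant sets of slots are unions of polynomially many intervals. Lemmas 9 and 14 require only maximum flows on those intervals. The procedure is polynomial in the binary input size, which completes the proof of Lemma 2. ∎

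## VI. Literature Reviews

The auction model comes from Huang et al. [1]. Sun et al. [10] studied truthful auctions with spatial reuse and fixed time intervals, obtained $1-1/e$ guarantees, and listed more general time requests as future work. Chekuri and Gamzu [9] gave a greedy framework for deterministic truthful assignment, with factor $2+\eta$ for single-parameter generalized assignment. Fadaei and Bichler [11] gave a $1-1/e$ mechanism, truthful in expectation, for a strategic version of generalized assignment. Our conversion from a rounding algorithm to an auction is that of [6] and is not new.

On the algorithmic side, the closest results are [2], [4] and [5]. Feige and Vondrák [5] introduced the approach of improving independent rounding by a further round of reassignment. Our theorem includes their common-window problem, with a much smaller constant. The extension to arbitrary windows is the new part. With channel-dependent durations the problem is APX-hard even for a common window [18], so it has no approximation scheme unless P = NP.

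Kalyanasundaram and Pruhs [12] used the sparsity of conflict graphs to eliminate migration. Megow and Zondervan [13] obtained the optimal bound for that problem by exchanging machines across separators. Our shuffle uses a related exchange, for the purpose of removing correlation. The periodic deletions follow the shifting method of Baker [16]. The idea of deleting a small random fraction to obtain bounded depth is related to the fractional treedepth-fragility of Dvořák and Sereni [17].

## VII. Conclusion

We have shown that $1-1/e$ is not the approximation threshold for flexible time-window requests on arbitrarily many heterogeneous channels without spatial reuse. Under admissible misreports and with explicitly listed slots, it is not the threshold for auctions that are truthful in expectation either. The proof uses two properties of time windows: schedules have sparse conflict graphs, and they can be decorrelated at small cost.

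Our value of $c$ is only known to exceed $10^{-10^{20}}$, and we claim no practical gain from it. Three questions remain. The first is to find a substantial constant, or the exact threshold. The second is whether a deterministic truthful auction can pass $1-1/e$. The third is to make the auction, like the allocation algorithm, polynomial in $\log T$.
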